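# Almost Sure Vertex Classification in Growing Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a random dot product graph that gains one vertex at a time and is re-embedded after each arrival, and we ask whether the $k$-nearest-neighbor label of a fixed vertex eventually stays at its Bayes label. For latent dimension $d\ge2$ and edge probabilities in $(0,1)$, we show that this happens almost surely, for every vertex and every distribution, if and only if $k/\log n\to\infty$. With the true latent positions the threshold is $\log\log n$. We trace the difference to rapid turnover among the estimated neighbors, and we find the exact constant in front of $\log n$ where the latent distribution has local dimension below two.

## 1 Introduction

In the usual formulation of pattern recognition, one observes i.i.d. pairs $(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times\{0,1\}$. The $k$-nearest-neighbor rule is then universally consistent in two senses. First, its error probability tends to the Bayes error whenever $k\to\infty$ and $k/n\to0$ (Stone, 1977). Second, at almost every fixed query, its vote converges almost surely as the sample grows. For regular sequences $k=o(n)$, this second property holds exactly when $k/\log\log n\to\infty$ (Devroye, 1982).

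Sussman, Tang and Priebe (2012) carried the first property over to random dot product graphs, where the $X_i$ are hidden and are estimated from the adjacency matrix. We ask about the second. If a network keeps growing and is repeatedly re-embedded, does the predicted label of a given member ever settle down? Convergence of the error rate does not decide this, since it allows every vertex to be mislabeled infinitely often.

Estimation creates two obstacles. One is variance: each arrival moves all the estimated positions, so a vertex can pass through polynomially many disjoint neighbor sets while the graph doubles. The other is bias: the estimate of a position strays $\sqrt{\log\log n}$ standard errors from the truth infinitely often. At those times its neighbors may come from a small ball that misses the true position. For an arbitrary distribution and measurable class probabilities, differentiation theorems say nothing about such balls.

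We show that the first obstacle raises the threshold from $\log\log n$ to $\log n$, and that the second costs nothing more. No smoothness of the distribution or of the class probabilities is needed.

Section 2 reviews earlier work, and Section 3 gives the model and the main theorem. Section 4 approximates the estimated positions. Section 5 proves sufficiency, and Section 6 proves necessity and computes the constant. Section 7 gives extensions and examples.

## 2 Related Work

The graph results closest to ours concern error probabilities. They are due to Sussman, Tang and Priebe (2012) for nearest neighbors and to Tang, Sussman and Priebe (2013) for linear classifiers with universal kernels. Later work gives uniform error bounds for the embedding (Lyzinski et al., 2014), a central limit theorem (Athreya et al., 2016), row-wise expansions (Cape, Tang and Priebe, 2019), and bounds under a misspecified dimension (Taing and Levin, 2026). Theorem 4.1(a) below is a version of the known expansions. Uniform error bounds easily show that $k/\log n\to\infty$ suffices where the class probability is continuous. They do not handle general distributions, and they give no necessary condition.

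For observed features, the distribution-free pointwise theory is due to Devroye (1981, 1982) and rests on differentiation over centered balls. Our off-center problem resembles tangential approach in Fatou's theorem, which can fail along fixed curves (Littlewood, 1927), although limits exist along Brownian paths (Doob, 1959). Our proof combines a martingale argument in the spirit of Doob, the covering theorem of Morse (1947), and a decomposition of Calderón–Zygmund type. The lower bound is an instance of exceptional times in a resampled system, as in Benjamini et al. (2003).

## 3 Framework

Let $\mathcal X$ be a Borel subset of the unit ball of $\mathbb R^d$ whose inner products lie in $[0,1]$. Let $(X_i,Y_i)_{i\ge1}$ be i.i.d. copies of $(X,Y)\in\mathcal X\times\{0,1\}$. Write $F$ for the law of $X$ and $\eta(x)=\mathbb P[Y=1\mid X=x]$. We always assume that $\Delta=\mathbb E[XX^\top]$ is nonsingular. Given all positions and labels, the edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $\langle X_i,X_j\rangle$, and $A_{ii}=0$.

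At time $n$, let $\mathbf A$ be the adjacency matrix of the first $n$ vertices and let $\mathbf X$ have rows $X_1,\dots,X_n$. Let $\mathbf S$ and $\mathbf U$ hold the $d$ leading eigenvalues and eigenvectors of $|\mathbf A|$. The estimated positions $\hat X_{j,n}$ are the rows of $\hat{\mathbf X}=\mathbf U\mathbf S^{1/2}$.

Let $\mathcal N_n(i)$ consist of the $k_n$ other vertices whose estimates are nearest to $\hat X_{i,n}$, with ties broken by any rule depending only on the graph. Put
$$\hat\eta_n(i)=\frac1{k_n}\sum_{j\in\mathcal N_n(i)}Y_j ,$$
and predict label 1 when $\hat\eta_n(i)>1/2$. A vertex with $\eta(X_i)\ne1/2$ *errs* at time $n$ if this prediction differs from its Bayes label $\mathbb I\{\eta(X_i)>1/2\}$. It *settles* if it errs only finitely often.

**Theorem 3.1.** *Let $d\ge2$, and suppose $\mathcal X$ spans $\mathbb R^d$ and has all inner products in $(0,1)$. Let $k_n$ be nondecreasing with $k_n/n\to0$. The following are equivalent.*

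1. *For every distribution, almost surely $\hat\eta_n(i)\to\eta(X_i)$ for all $i$.*
2. *For every distribution, almost surely every vertex with $\eta(X_i)\neq1/2$ settles.*
3. *$k_n/\log n\to\infty$.*

The proofs use the matrix polynomial
$$\Sigma(u)=\Delta^{-1}\,\mathbb E\big[\langle u,X\rangle(1-\langle u,X\rangle)XX^\top\big]\,\Delta^{-1}.$$
Call $x\in\mathcal X$ *regular* if $\Sigma(x)$ is positive definite. In the setting of Theorem 3.1 every point is regular.

By symmetry it suffices to study vertex 1. We condition on $X_1=x$ for a regular $x$ and write $\mathcal N_n=\mathcal N_n(1)$. Balls $B(y,r)$ are closed. Fix a ball $V$ on which $\Sigma$ is positive definite, with $B(x,2s_0)\subset V$ for some $s_0>0$. Countably many such $V$ serve for all regular $x$. On $V$ the function $\sigma=\Sigma^{1/2}$ is smooth, and $\|\sigma\|,\|\sigma^{-1}\|\le\kappa$ for some $\kappa\ge1$.

Constants $c,C>0$ may depend on $F$ and $V$. "Eventually" means almost surely for all large $n$.

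## 4 Approximation of the Estimated Positions

Define
$$\xi_{j,n}=\sum_{l\le n,\ l\ne j}(A_{jl}-\langle X_j,X_l\rangle)X_l,\qquad T_{j,n}=X_j+(\mathbf X^\top\mathbf X)^{-1}\xi_{j,n}.$$
For $u\in V$, let $\varphi_n(u,\cdot)$ be the density of $N(u,\Sigma(u)/n)$, so that
$$\varphi_n(u,z)\asymp n^{d/2}e^{-q_n(u,z)^2/2},\qquad q_n(u,z)=\sqrt n\,|\sigma(u)^{-1}(z-u)|.$$
Set $\varphi_n(u,\cdot)=0$ for $u\notin V$, and let $K_n(u,D)=\int_D\varphi_n(u,z)\,dz$. Let $\mathcal H$ be the $\sigma$-field generated by all latent positions and all edges at vertex 1. The next theorem reduces neighbor counts to Gaussian integrals.

**Theorem 4.1.** *For a suitable $C_0$ and $\epsilon_n=C_0\sqrt{\log n}/n$, the following hold eventually.*

(a) *There is an orthogonal $\mathbf W$ with $|\mathbf W\hat X_{j,n}-T_{j,n}|\le\epsilon_n$ for all $j\le n$. Also $T_{j,n}=X_j+\Delta^{-1}\xi_{j,n}/n+O(\log n/n)$ uniformly in $j$.*

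(b) *For $2\le j\le n$ and every Borel $D\subset B(x,s_0)$, with $\epsilon_n$-neighborhood $D^+$,*
$$\mathbb P[T_{j,n}\in D\mid\mathcal H]\le CK_n(X_j,D^+)+n^{-5},\qquad K_n(X_j,D)\le C\,\mathbb P[T_{j,n}\in D^+\mid\mathcal H]+n^{-5}.$$

(c) *For $\mathcal H$-measurable sets $D_j$, let $M=\#\{2\le j\le n:T_{j,n}\in D_j\}$ and $\bar M=\mathbb E[M\mid\mathcal H]$. Then for $s>0$,*
$$\mathbb P[M\le\bar M/2\mid\mathcal H]\le e^{-\bar M/16},\qquad \mathbb P[M\ge s\mid\mathcal H]\le(e\bar M/s)^{s/2}.\tag{1}$$

By Chernoff's inequality, the bounds (1) also hold for sums of independent $[0,1]$-valued variables. We first record a local limit estimate of classical type.

**Lemma 4.2.** *Let $\xi$ be a sum of at most $n$ independent centered vectors of norm at most $C$, with covariance $\Gamma\succeq cn\mathbf I$. There is a constant $w$ such that, for large $n$, $\mathbb P[|\xi-v|\le w]=O(n^{-d/2})$ uniformly in $v$, and*
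$$\mathbb P[|\xi-v|\le w]\asymp n^{-d/2}e^{-v^\top\Gamma^{-1}v/2}\qquad\text{for }|v|\le\sqrt n\log^2n.$$

*Proof.* On a fixed small ball about the origin, $|\mathbb Ee^{i\langle\theta,\xi\rangle}|\le e^{-c'n|\theta|^2}$. Let $\psi$ be a Schwartz function whose Fourier transform is supported in that ball. Fourier inversion gives $\mathbb E\psi(\xi-v)=O(n^{-d/2})$. For $|v|=o(\sqrt n)$, the central limit theorem and dominated convergence give
$$\mathbb E\psi(\xi-v)=\det(2\pi\Gamma)^{-1/2}\Big(\int\psi+o(1)\Big).$$
Choose a real Schwartz function $\chi$ with $\chi(0)=1$ and Fourier support in the ball of half that radius. For large $w$, the function $\chi(z)^2(1-|z|^2/w^2)/\sup\chi^2$ has positive integral and lies below the indicator of $B(0,w)$. For large $w'$, the function $2\chi(z/w')^2$ lies above that indicator. This proves the first claim, and the second when $|v|=o(\sqrt n)$.

For general $v$, tilt the law by $e^{\langle\theta,\xi\rangle}$ with $\theta=\Gamma^{-1}v$. The summands stay independent and bounded. By Taylor's theorem the new mean is $v+O(\log^4n)$, the new covariance is $\Gamma+o(n)$, and $\log\mathbb Ee^{\langle\theta,\xi\rangle}=v^\top\Gamma^{-1}v/2+o(1)$. Apply the case already proved to the tilted law. ∎

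*Proof of Theorem 4.1.* (a) Let $\mathbf E=\mathbf A-\mathbf X\mathbf X^\top$. The standard norm bound for bounded independent entries gives $\|\mathbf E\|=O(\sqrt n)$ eventually. By Hoeffding's inequality and Borel–Cantelli, $\mathbf X^\top\mathbf X-n\Delta$ and all rows of $\mathbf{EX}$ are $O(\sqrt{n\log n})$, and $\mathbf X^\top\mathbf{EX}=O(n\sqrt{\log n})$. This already gives the second assertion.

All rows of $\mathbf E^2\mathbf X$ are also $O(n\sqrt{\log n})$. Indeed, let $\mathbf E^{(j)}$ be $\mathbf E$ with row and column $j$ set to zero. Row $j$ of $\mathbf E^2\mathbf X$ is $\sum_{l\ne j}E_{jl}(\mathbf E^{(j)}\mathbf X)_l+O(n)$, and Hoeffding's inequality applies conditionally because $\|\mathbf E^{(j)}\mathbf X\|_F=O(n)$.

By Weyl's inequality the $d$ selected eigenvalues of $\mathbf A$ are positive and of order $n$. Hence, with $\mathbf R=\mathbf X^\top\hat{\mathbf X}\mathbf S^{-1}=O(1)$,
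$$\hat{\mathbf X}=\mathbf{XR}+\mathbf E\hat{\mathbf X}\mathbf S^{-1},\qquad\|\hat{\mathbf X}-\mathbf{XR}\|=O(1).$$
It follows that $\hat{\mathbf X}^\top\mathbf E\hat{\mathbf X}=O(n\sqrt{\log n})$, and so
$$\mathbf R^\top\mathbf R=\mathbf S^{-1}\hat{\mathbf X}^\top(\mathbf A-\mathbf E)\hat{\mathbf X}\mathbf S^{-1}=\mathbf I+O(\sqrt{\log n}/n).$$
Thus $\mathbf R=\mathbf W+O(\sqrt{\log n}/n)$ with $\mathbf W$ orthogonal. Since $\mathbf S=\hat{\mathbf X}^\top\hat{\mathbf X}=\mathbf W^\top\mathbf X^\top\mathbf{XW}+O(\sqrt n)$, we get $\mathbf{RS}^{-1}=(\mathbf X^\top\mathbf X)^{-1}\mathbf W+O(n^{-3/2})$. Iterating the identity for $\hat{\mathbf X}$ gives
$$\hat{\mathbf X}=\mathbf{XR}+\mathbf{EXRS}^{-1}+\mathbf E^2\mathbf{XRS}^{-2}+\mathbf E^2(\hat{\mathbf X}-\mathbf{XR})\mathbf S^{-2}.$$
Row by row, this equals $(\mathbf X+\mathbf{EX}(\mathbf X^\top\mathbf X)^{-1})\mathbf W+O(\sqrt{\log n}/n)$. The diagonal of $\mathbf E$ contributes only $O(1/n)$.

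(b) Delete from $D$ all points farther than $\log n/\sqrt n$ from $X_j$. By Hoeffding's inequality and Gaussian tails, this changes each left side by less than $n^{-5}$. Nothing remains if $X_j\notin V$.

If $X_j\in V$, then given $\mathcal H$, the vector $n(T_{j,n}-X_j)$ is a bounded term plus a sum as in Lemma 4.2. Its covariance is $n\Sigma(X_j)+O(\sqrt{n\log n})$, uniformly in $j$, because only finitely many empirical moments are involved. Therefore
$$\mathbb P[\,|T_{j,n}-z|\le w/n\mid\mathcal H]\asymp n^{-d}\varphi_n(X_j,z)\qquad\text{for }|z-X_j|\le2\log n/\sqrt n.$$
Integrate in $z$ over the $w/n$-neighborhood of $D$ for the first inequality, and over $D$ for the second.

(c) We follow Gavinsky et al. (2015). Finner (1992) shows that $\mathbb E\prod f_j\le\prod(\mathbb Ef_j^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of them. Given $\mathcal H$, each edge enters at most two of the $T_{j,n}$. Hence $\mathbb E[e^{\theta M}\mid\mathcal H]\le\exp\{\bar M(e^{2\theta}-1)/2\}$. Apply Markov's inequality with $\theta=-1/2$, and with $e^{2\theta}=s/\bar M$ when $s>\bar M$. ∎

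We also need two elementary facts. Since $\sigma^{-1}$ is Lipschitz, for $u,u'\in V$ and $q_n(u,z)\le\sqrt n$,
$$|q_n(u,z)-q_n(u',z')|\le C\sqrt n\,(|u-u'|+|z-z'|).\tag{2}$$
Next, let $a_n=1/(\sqrt n\log n)$. If $|y-y'|+|r-r'|\le2a_n$ and $r\le2r'$, then for large $n$ and all $u$,
$$K_n(u,B(y,r))\le CK_n(u,B(y',r'))+n^{-5}.\tag{3}$$
To see this, map the first ball onto the second by a translation and dilation. The map has Jacobian at least $2^{-d}$ and moves points by at most $2a_n$. By (2) it changes $\varphi_n$ by a bounded factor where $q_n\le\log n$, and the remaining mass is below $n^{-5}$.

## 5 Almost Sure Vertex Classification

The main result of this section allows the embedding to be computed only at selected times.

**Theorem 5.1.** *Let $d\ge1$ and let $\mathcal T\subset\mathbb N$ be infinite. Suppose that along $\mathcal T$,*
$$\frac{k_n}n\to0,\qquad\frac{k_n}{\log\log n+n^{1-d/2}(\log n)^{d/2}}\to\infty,\qquad\sum_{n\in\mathcal T}e^{-ak_n}<\infty\ \text{ for all }a>0.$$
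*Then for every distribution, almost surely, $\hat\eta_n(i)\to\eta(X_i)$ along $\mathcal T$ for every $i$ with $X_i$ regular.*

The proof rests on a density theorem for balls centered at the moving estimate. For a Borel set $\Omega$, define
$$\mu_n(D)=\int K_n(u,D)\,F(du),\qquad\nu_n(D)=\int_\Omega K_n(u,D)\,F(du),$$
and let $f_n$ and $f_n^\Omega$ be the corresponding densities.

**Proposition 5.2.** *For $F$-almost every $x\in\operatorname{int}V\setminus\Omega$, almost surely the following holds for all positive sequences $r_n\to0$:*
$$\nu_n(B(T_{1,n},r_n))\le o(1)\,\mu_n(B(T_{1,n},r_n))+O(n^{-5}).$$

We use two published results.

* **Differentiation** (Morse, 1947; see Loeb and Talvila, 2001, Section 3). For $F$-almost every $x\notin\Omega$, $F(\Omega\cap D)/F(D)\to0$ as $s\to0$, uniformly over closed convex sets $D$ with $B(x,s)\subset D\subset B(x,2s)$.
* **Strong approximation** (Zaitsev, 2002, Corollary 2). A centered random walk with bounded i.i.d. steps can be coupled to a Gaussian walk with the same covariance so that their difference is $O(\log n)$ almost surely.

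The walk $\Delta^{-1}\xi_{1,n}$ has step covariance $\Sigma(x)$. By strong approximation, Theorem 4.1(a) and (3), it suffices to prove Proposition 5.2 with $T_{1,n}$ replaced by
$$y_n=x+\sigma(x)Z_n/n,\qquad Z_n=g_1+\dots+g_n,$$
where the $g_l$ are independent standard Gaussian vectors. Put $t_n=|Z_n|/\sqrt n=q_n(x,y_n)$. Almost surely $t_n=O(\sqrt{\log\log n})$.

Until the proposition is proved, we keep $\sigma$ fixed and replace $F$ by its normalized restriction to $V$. By Fubini's theorem we may draw $x$ from $F$, independently of the $g_l$. The first lemma treats radius zero.

**Lemma 5.3.** *Almost surely on $\{x\notin\Omega\}$, $f_n^\Omega(y_n)\le o(1)f_n(y_n)+O(n^{-5})$.*

*Proof.* We compare the ratio of the two densities with a posterior probability. Choose a translated dyadic grid in which, for $F$-almost every $x$, the cube of side $2^{-i}$ containing $x$ contains $B(x,2^{-3i/2})$ for all large $i$. A uniformly random translation has this property almost surely, by Borel–Cantelli.

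Let $Q_l$ be the cube containing $x$ at level $i=\lfloor\frac14\log_2l\rfloor$. Then $Q_l\supset B(x,l^{-3/8})$ eventually. In each cube meeting $V$, fix in advance a point of $V$, and let $\sigma_l$ be the value of $\sigma$ at the point chosen for $Q_l$. Thus $\|\sigma_l-\sigma(x)\|\le Cl^{-1/4}$.

Suppose an observer sees $Q_l$ and $x+\sigma_lg_l$ at step $l$. After $n$ steps the posterior $\Pi_n$ of $x$ is proportional to $\mathbb I\{u\in Q_n\}\Lambda_n(u)F(du)$, where, with $v=u-x$,
$$\log\Lambda_n(u)=v^\top\sum_{l\le n}\sigma_l^{-1}g_l-\frac12v^\top\Big(\sum_{l\le n}\sigma_l^{-2}\Big)v.$$
The cubes determine $x$, so Lévy's martingale theorem gives $\Pi_n(\Omega)\to0$ on $\{x\notin\Omega\}$.

Given $x$, the first sum differs from $\sigma(x)^{-1}Z_n$ by a Gaussian vector of variance $O(\sqrt n)$, hence by $O(n^{1/4}\log n)$ almost surely. The second sum is $n\Sigma(x)^{-1}+O(n^{3/4})$. For $|v|\le\log n/\sqrt n$, completing the square gives
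$$\log\Lambda_n(u)=\tfrac12t_n^2-\tfrac12q_n(u,y_n)^2+o(1),$$
so $\varphi_n(u,y_n)\asymp n^{d/2}e^{-t_n^2/2}\Lambda_n(u)$. For larger $|v|$, both $\Lambda_n(u)$ and $\varphi_n(u,y_n)$ are at most $e^{-c\log^2n}$. Therefore $f_n^\Omega(y_n)\le C\,\Pi_n(\Omega)f_n(y_n)+O(n^{-5})$. ∎

The second lemma controls large excursions of the walk. Let $N$ range over powers of two and $h$ over positive integers. Fix a nonempty set $G$ and define
$$b=\frac1{h\sqrt N},\qquad b'=\frac{5\kappa h}{\sqrt N},\qquad L_{N,h}=\{u:b\le\operatorname{dist}(u,G)\le b'\},$$
$$\beta_{N,h}=\frac{F(L_{N,h}\cap B(x,b'))}{F(B(x,b))},\qquad\tau_{N,h}=\max_{N\le n<2N}e^{\min(t_n,h)^2/2}.$$

**Lemma 5.4.** *For each $c>0$, almost surely $\Xi_N:=\sum_{h\ge1}h^{2d}e^{-c\sqrt h}\beta_{N,h}\tau_{N,h}\to0$.*

*Proof.* A ball of radius $b'$ is covered by $Ch^{2d}$ sets of diameter at most $b$. The integral of $1/F(B(\cdot,b))$ with respect to $F$ over each such set is at most one. Hence
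$$\mathbb E\beta_{N,h}=\int_{L_{N,h}}\int_{B(u,b')}\frac{F(dx)}{F(B(x,b))}\,F(du)\le Ch^{2d}F(L_{N,h}).$$
For fixed $h$, a point belongs to $L_{N,h}$ for at most $C\log(2h)$ values of $N$. So $\sum_N\mathbb E\beta_{N,h}\le Ch^{2d}\log(2h)$.

For $a\ge1$, split $[N,2N]$ into $\lceil a^2\rceil$ equal intervals. Lévy's maximal inequality on each gives
$$\mathbb P\Big[\max_{N\le n<2N}t_n\ge a\Big]\le2\lceil a^2\rceil\,\mathbb P[|g_1|^2\ge a^2-1]\le Ca^{d+2}e^{-a^2/2}.$$
Integrating against $ae^{a^2/2}\,da$ up to $h$ gives $\mathbb E\tau_{N,h}\le Ch^{d+4}$. Since $\beta_{N,h}$ and $\tau_{N,h}$ are independent, $\sum_N\mathbb E\,\Xi_N<\infty$. ∎

*Proof of Proposition 5.2.* For positive rationals $\delta$ and $\rho_0$, let
$$G=\{v\in V:F(\Omega\cap B(v,\rho))\le\delta F(B(v,\rho))\text{ for all }0<\rho\le\rho_0\}.$$
Lemma 5.4 holds simultaneously for these countably many sets. Fix $\delta$. By differentiation we may choose $\rho_0$ so that $x\in G$.

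Write $D=B(y_n,r_n)$, $R=r_n\sqrt n$ and $t=t_n$, and let $N\le n<2N$. The quantity $\nu_n(D)$ is the integral of $\varphi_n(u,z)F(du)\,dz$ over $\Omega\times D$. We split it according to $q=q_n(u,z)$. The region $q>\log n$ contributes $O(n^{-5})$, so assume $q\le\log n$.

*Region 1: $4\kappa(q+t)\le R$.* Substitute $z=u+\sigma(u)g/\sqrt n$. Then $g$ is standard Gaussian and $|g|=q$. For each admissible $g$, the set
$$D_g=\{u\in V:|u+\sigma(u)g/\sqrt n-y_n|^2\le r_n^2\}$$
is closed and convex, because the defining function has Hessian $2\mathbf I+o(1)$ on $V$. It lies between $B(x,3r_n/4)$ and $B(x,5r_n/4)$. Differentiation gives $F(\Omega\cap D_g)\le o(1)F(D_g)$, uniformly in $g$. Integrating over $g$ bounds this region by $o(1)\mu_n(D)$.

*Region 2: $R\max(1,q)\le1$.* Here $q_n(u,y_n)^2\le(q+\kappa R)^2\le q^2+C$, so the contribution is at most $C\operatorname{vol}(D)f_n^\Omega(y_n)$. On the other hand, for $|v|\le r_n$,
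$$\varphi_n(u,y_n+v)+\varphi_n(u,y_n-v)\ge2e^{-\kappa^2R^2/2}\varphi_n(u,y_n).$$
Since $R\le1$, this gives $\mu_n(D)\ge c\operatorname{vol}(D)f_n(y_n)$. By Lemma 5.3 the contribution is at most $o(1)\mu_n(D)+O(n^{-5})$.

*Region 3: the remainder.* Divide it into layers $h-1\le q+t<h$, and put $s=\max(h-1-t,0)$. On a nonempty layer,
$$s\le q<s+1\le h,\qquad t<h,\qquad\frac1{s+1}<R<4\kappa h,\qquad|u-x|\le\frac{\kappa q+R+\kappa t}{\sqrt n}\le b'.$$
As $x\in G$, either $\operatorname{dist}(u,G)<b$ or $u\in L_{N,h}\cap B(x,b')$.

Consider first the points with $\operatorname{dist}(u,G)<b$. Cover them by balls of radius $2b$ centered at a maximal $b$-separated subset of $G$. These balls have bounded overlap. For large $n$, the set $\Omega$ holds at most a fraction $\delta$ of the mass of each.

Fix $z$. By (2), on any such ball that meets the layer, $q_n(\cdot,z)$ varies by $O(1/h)$, so $\varphi_n(\cdot,z)$ varies by a bounded factor. The contribution of these points is therefore at most
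$$C\delta\int_D\int\mathbb I\{|q_n(u,z)+t-h|\le C\}\,\varphi_n(u,z)\,F(du)\,dz.$$
The sum over $h$ is at most $C\delta\mu_n(D)$.

The other points of layer $h$ contribute at most
$$Ch^de^{-s^2/2}F(L_{N,h}\cap B(x,b')).\tag{4}$$
We compare this with the mass that $D$ receives from near $x$. Let $\theta=\min(t,R/(2\kappa))$, and let $z_0$ be the point on the segment from $x$ to $y_n$ with $q_n(x,z_0)=t-\theta$. Then $|z_0-y_n|\le r_n/2$, so $D$ contains $B(z_0,1/(2h\sqrt n))$. For $z$ in that ball and $u\in B(x,b)$, (2) gives $q_n(u,z)\le t-\theta+C/h$. Since $(t-\theta)^2\le t^2-\theta t$,
$$\mu_n(D)\ge ch^{-d}e^{-t^2/2+\theta t/2}F(B(x,b)).\tag{5}$$
The ratio of (4) to (5) is at most $Ch^{2d}e^{-(s^2+\theta t)/2}\beta_{N,h}\tau_{N,h}$.

Finally, $s^2+\theta t\ge c\sqrt h-C$. This is clear if $s\ge h^{1/4}$. Otherwise, for large $h$, we have $t\ge h/2$ and $\theta\ge ch^{-1/4}$. The ratios therefore sum over $h$ to at most $C\,\Xi_N$, which tends to zero.

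Altogether $\nu_n(D)\le(C\delta+o(1))\mu_n(D)+O(n^{-5})$, and $\delta$ is arbitrary. ∎

*Proof of Theorem 5.1.* Let $\Omega$ range over the sets $\{u:\eta(u)\notin(p,p')\}$ with $p,p'$ rational. Almost every regular $x$ lies in the support of $F$ and satisfies Proposition 5.2 for every such $\Omega$ not containing $x$. Fix such an $x$ and $\Omega$, and write $k=k_n$. We claim that almost surely, along $\mathcal T$,
$$\#\{j\in\mathcal N_n:X_j\in\Omega\}=o(k).\tag{6}$$

Take an $a_n$-net of $B(x,\log n/\sqrt n)$ with $O(\log^{2d}n)$ points. For each net point $y'$, choose a ball $D(y')$ centered there with $\mu_n(D(y'))=C_1k/n$, where $C_1$ is a large constant. The radii tend to zero uniformly, because $k/n\to0$. Since $f_n\le Cn^{d/2}$, they are at least $cn^{-1/2}(k/n)^{1/d}$, which by hypothesis is of larger order than $\epsilon_n$.

Fix $\delta>0$. By (1) for independent variables and a union bound, eventually along $\mathcal T$ every net point satisfies
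$$\sum_{j=2}^nK_n(X_j,D(y'))\ge\frac{C_1k}4,\qquad\sum_{j=2}^n\mathbb I\{X_j\in\Omega\}K_n(X_j,D(y'))\le8n\,\nu_n(D(y'))+\delta k.$$
The size of the net is absorbed because $k/\log\log n\to\infty$.

Now let $y=T_{1,n}$, let $y'$ be the nearest net point, and let $r$ be the radius of $D(y')$. These are $\mathcal H$-measurable, and eventually $|y-y'|\le a_n$. By Theorem 4.1(b) and (3), the conditional expected number of $T_{j,n}$, $j\ge2$, in $B(y,r+\epsilon_n)$ is at least $2k$ if $C_1$ is large. By (1), eventually this ball contains at least $k$ of them. Theorem 4.1(a) then places $T_{j,n}$ in $B(y,r+5\epsilon_n)$ for every $j\in\mathcal N_n$.

Proposition 5.2 and (3) give $n\nu_n(D(y'))=o(k)$. By Theorem 4.1(b) and (3), the conditional expected number of $j$ with $X_j\in\Omega$ and $T_{j,n}\in B(y,r+5\epsilon_n)$ is therefore eventually at most $C\delta k$. By (1), the number itself is eventually at most $8C\delta k$. This proves (6).

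It follows that $k^{-1}\sum_{j\in\mathcal N_n}\eta(X_j)\to\eta(x)$. Given all positions and edges, the labels are independent with means $\eta(X_j)$. Hoeffding's inequality and Borel–Cantelli finish the proof. ∎

## 6 Turnover of the Nearest Neighbors

In this section $d\ge2$, and $k_n$ is nondecreasing with $k_n/n\to0$. We assume that $F$ has local dimension $m\in[0,2)$ at the regular point $x$, meaning that $F(B(x,s))=s^{m+o(1)}$ as $s\to0$. Put
$$\alpha=\frac{2-m}d\in(0,1].$$

**Theorem 6.1.** *Suppose $\eta$ is continuous at $x$ and $\eta(x)\notin\{0,\frac12,1\}$. Let*
$$I=-\tfrac12\log\big(4\eta(x)(1-\eta(x))\big),\qquad c_*=\liminf_{n\to\infty}\frac{k_n}{\log n}.$$
*If $c_*>\alpha/I$, vertex 1 settles almost surely. If $c_*<\alpha/I$, it almost surely errs infinitely often.*

A single neighbor set errs with probability about $e^{-Ik_n}$. The next proposition counts the opportunities to err.

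**Proposition 6.2.**

(a) *Almost surely, the sets $\mathcal N_n$ with $N\le n\le2N$ and $k_n\le\log^2n$ take at most $N^{\alpha+o(1)}$ distinct values.*

(b) *Let $\alpha'<\alpha$, and let $N\to\infty$ along a sequence with $k_{2N}\le\log^2N$. With probability tending to one, at least $N^{\alpha'}$ of the sets $\mathcal N_n$, $N\le n\le2N$, are pairwise disjoint.*

*Proof.* Let $\rho_n=n^{-(1+\alpha)/2}$. By Chernoff's inequality, almost surely each of $B(x,n^{-1/2})$ and $B(x,\log n/\sqrt n)$ contains $n^{1-m/2+o(1)}$ of the first $n$ positions. The law of the iterated logarithm gives $|T_{1,n}-x|=O(\sqrt{\log\log n/n})$. Hence
$$\sum_{j=2}^n\varphi_n(X_j,z)=n^{o(1)}\rho_n^{-d}\qquad\text{uniformly for }|z-T_{1,n}|\le n^{-1/2}.\tag{7}$$

Fix a small $\delta>0$, and note that $\epsilon_n=o(n^\delta\rho_n)$. By (7) and Theorem 4.1, eventually $B(T_{1,n},n^\delta\rho_n)$ contains more than $\log^2n$ of the other $T_{j,n}$, while $B(T_{1,n},n^{2\delta}\rho_n)$ contains at most $n^{3d\delta}$. In particular, eventually
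$$|T_{j,n}-T_{1,n}|\le2n^\delta\rho_n\qquad\text{whenever }j\in\mathcal N_n\text{ and }k_n\le\log^2n.\tag{8}$$

(a) The claim is trivial for $\alpha=1$, so take $6d\delta<1-\alpha$. Let $\omega_n=n^{-2d\delta}\rho_n$, so that $\epsilon_n=o(\omega_n)$. Consider a shell about $T_{1,n}$ of width $2\omega_n$ and inner radius at most $n^{2\delta}\rho_n$. By (7) and Theorem 4.1(b), its conditional expected count is at most $n^{-2\delta+o(1)}$. Apply (1) and a union bound over at most $n$ overlapping shells. We obtain a constant $J=J(\delta)$ such that, eventually, no interval of length $\omega_n$ contains more than $J$ of the distances $|T_{j,n}-T_{1,n}|$ that are at most $n^{2\delta}\rho_n$.

Split $[N,2N]$ into $O(N/\ell)$ windows of length at most $\ell=\lfloor N^{1-\alpha-6d\delta}\rfloor$. Let $n$ lie in a window with right endpoint $n'$. Theorem 4.1(a) and Hoeffding's inequality for the increments of $\xi_{j,n}$ give, eventually and uniformly,
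$$\max_{j\le n}|T_{j,n}-T_{j,n'}|\le C\sqrt{\ell\log N}/N=o(\omega_{n'}).$$
So $|\hat X_{j,n}-\hat X_{1,n}|$ is within $\omega_{n'}/2$ of $r_j:=|T_{j,n'}-T_{1,n'}|$.

Let $\mathcal C=\{2\le j\le n':r_j\le(n')^{2\delta}\rho_{n'}\}$. If $k_n\le\log^2n$, then $\mathcal N_n\subset\mathcal C$ by (8). List the elements $j\le n$ of $\mathcal C$ in increasing order of $r_j$. Then $\mathcal N_n$ consists of an initial segment of this list and a subset of the next $J$ entries. At most $|\mathcal C|+1$ lists occur within the window. The window therefore produces at most $2^J(|\mathcal C|+1)^2=O(N^{6d\delta})$ sets. The total is $O(N^{\alpha+12d\delta})$, and $\delta$ is arbitrary.

(b) Take $4\delta<\alpha-\max(\alpha',0)$ and $\ell=\lceil N^{1-\alpha+4\delta}\rceil$. Consider the times $N,N+\ell,N+2\ell,\dots$ in $[N,2N]$, whose number is of order $N^{\alpha-4\delta}$. Define
$$\Psi_{j,n}=n(X_j-x)+\Delta^{-1}(\xi_{j,n}-\xi_{1,n})=n(T_{j,n}-T_{1,n})+O(\log n).$$
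By (8), eventually $j\in\mathcal N_n$ implies $|\Psi_{j,n}|\le\lambda:=5N^{(1-\alpha)/2+\delta}$.

Condition on the positions of the first $n$ vertices and the edges among them. This determines $\mathcal N_n$. For $2\le j\le n$, the later increments of $\Psi_{j,\cdot}$ are bounded and i.i.d., with covariance $\Sigma(X_j)+\Sigma(x)\succeq\Sigma(x)$. The uniform bound in Lemma 4.2 gives, for integers $a\ge1$,
$$\mathbb P\big[|\Psi_{j,n+a\ell}|\le\lambda\ \big|\ \text{first }n\text{ vertices}\big]\le C\lambda^d(a\ell)^{-d/2}\le CN^{-d\delta}a^{-d/2}.$$

Call a selected time $n$ *fresh* if no $j\in\mathcal N_n$ has $|\Psi_{j,n'}|\le\lambda$ at a later selected time $n'$. Since $d\ge2$, summing over $j$ and $a$ shows that a given time fails to be fresh with probability $O(N^{-2\delta}\log^3N)$. By Markov's inequality, at least half the selected times are fresh with probability tending to one. Once (8) holds, the neighbor sets at fresh times are pairwise disjoint. ∎

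*Proof of Theorem 6.1.* By Theorem 4.1(a) and $k_n/n\to0$, almost surely $\max_{j\in\mathcal N_n}|X_j-x|\to0$. Condition on all positions and edges, and fix $\gamma>0$. For large $n$, the probability of an error at time $n$ lies between $ce^{-(I+\gamma)k_n}$ and $e^{-(I-\gamma)k_n}$, where $c>0$ depends on $\gamma$ and $\eta(x)$. The upper bound is Chernoff's. The lower bound follows by comparison with a binomial variable, keeping the single term just beyond $k_n/2$.

Suppose $c_*>\alpha/I$, and choose $c'\in(\alpha/I,c_*)$. The times with $k_n>\log^2n$ have summable error probabilities. By Proposition 6.2(a), the chance of an error at any other time in $[N,2N]$ is at most $N^{\alpha-c'(I-\gamma)+o(1)}$. For small $\gamma$ this is summable over dyadic $N$, so the vertex settles.

Suppose $c_*<\alpha/I$. Choose $\gamma$ and $\alpha'$ with $(c_*+\gamma)(I+\gamma)<\alpha'<\alpha$. By monotonicity, $k_{2N}\le(c_*+\gamma)\log N$ for infinitely many $N$. For these $N$, Proposition 6.2(b) supplies $N^{\alpha'}$ disjoint neighbor sets with probability tending to one. Their votes are conditionally independent, and each errs with probability at least $cN^{-(c_*+\gamma)(I+\gamma)}$. Thus $[N,2N]$ contains an error with probability tending to one, and errors occur infinitely often almost surely. ∎

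*Proof of Theorem 3.1.* For $d\ge2$, statement 3 implies the hypotheses of Theorem 5.1 with $\mathcal T=\mathbb N$, and hence statement 1. Clearly statement 1 implies statement 2.

If statement 3 fails, then $c_*<\infty$. Let $F$ be uniform on $d$ linearly independent points of $\mathcal X$, so that $m=0$. Let $\eta\ne1/2$ be a constant so close to $1/2$ that $c_*I<2/d$. By Theorem 6.1, almost surely every vertex errs infinitely often. ∎

## 7 Extensions and Examples

### 7.1 Less Frequent Updates

For $d\ge3$, Theorem 5.1 applies with $\mathcal T=\{2,4,8,\dots\}$ whenever $k_n/\log\log n\to\infty$ and $k_n/n\to0$. If predictions are revised only when the graph doubles, the classical condition is therefore sufficient again. For example, take $k_n=\lceil\sqrt{\log n}\rceil$ and the distribution in the last proof. Every vertex settles under this schedule, and no vertex settles when predictions are revised after each arrival.

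### 7.2 Examples

In a stochastic blockmodel with edge probabilities in $(0,1)$, we have $m=0$, and the critical number of neighbors is $2\log n/(dI)$. For $d=2$ and class probability $0.4$, this is about $49\log n$.

The gap from the true positions is not caused by ties. In a degree-corrected blockmodel whose positions are uniform on segments, $m=1$, and the critical number is $\log n/(dI)$. Now use the true positions with $k_n=\lceil c\log n\rceil$. Vertex $n$ enters the neighbor set on arrival with probability $k_n/(n-1)$, so the expected number of changes in $[N,2N]$ is $O(\log N)$. The union bound in the proof of Theorem 6.1 then gives settling for every $c>0$.

The Dirichlet model simulated by Sussman, Tang and Priebe has $d=2$, zero Bayes error and $k_n\sim\sqrt n/2$. By Theorem 3.1, each vertex in that model is misclassified only finitely often as the graph grows.

### 7.3 Remaining Cases

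For $d=1$, Theorem 5.1 gives the sufficient condition $k_n/\sqrt{n\log n}\to\infty$, and we have not determined the threshold. Edge probabilities equal to 0 or 1 are allowed in Theorems 5.1 and 6.1, but we make no claim at positions where $\Sigma$ is singular.

## 8 Conclusion

In latent dimension at least two, with edge probabilities in $(0,1)$, nearest-neighbor classification on the spectral embedding converges almost surely at every vertex, for every distribution, exactly when $k_n/\log n\to\infty$. The excursions of the estimated positions introduce no limiting bias. Their continual motion, however, can produce $n^{(2-m)/d+o(1)}$ independent votes each time the graph doubles, and this is why more neighbors are needed than with the true positions.

## References

- Athreya, A., Priebe, C. E., Tang, M., Lyzinski, V., Marchette, D. J. and Sussman, D. L. (2016). A limit theorem for scaled eigenvectors of random dot product graphs. *Sankhyā A* 78.
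- Benjamini, I., Häggström, O., Peres, Y. and Steif, J. E. (2003). Which properties of a random sequence are dynamically sensitive? *Ann. Probab.* 31.
- Cape, J., Tang, M. and Priebe, C. E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. *Biometrika* 106.
- Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* 9.
- Devroye, L. (1982). Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates. *Z. Wahrsch. Verw. Gebiete* 61.
- Doob, J. L. (1959). A relativized Fatou theorem. *Proc. Natl. Acad. Sci. USA* 45.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures Algorithms* 47.
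- Littlewood, J. E. (1927). On a theorem of Fatou. *J. London Math. Soc.* 2.
- Loeb, P. A. and Talvila, E. (2001). Covering theorems and Lebesgue integration. arXiv:math/0101014.
- Lyzinski, V., Sussman, D. L., Tang, M., Athreya, A. and Priebe, C. E. (2014). Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. *Electron. J. Stat.* 8.
- Morse, A. P. (1947). Perfect blankets. *Trans. Amer. Math. Soc.* 61.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Sussman, D. L., Tang, M. and Priebe, C. E. (2012). Universally consistent latent position estimation and vertex classification for random dot product graphs. arXiv:1207.6745.
- Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.
- Tang, M., Sussman, D. L. and Priebe, C. E. (2013). Universally consistent vertex classification for latent positions graphs. *Ann. Statist.* 41.
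- Zaitsev, A. Yu. (2002). Estimates for the strong approximation in multidimensional central limit theorem. *Proc. ICM 2002*; arXiv:math/0304373.
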